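# Harmonic Averaging for Monotone Systems of Variational Inequalities: Convergence Analysis and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study methods that treat a system of $n$ variational inequalities one inequality at a time and then average the responses. A single parameter-free rule, which weights the response of $j$ steps ago in proportion to $1/j$, removes the need for contraction, diagonal dominance or symmetry. Suppose that the coupled operator is monotone and uniformly continuous, and that the sets and convex terms are bounded. Then the gap tends to zero in Cesàro mean for projection steps of any lengths bounded away from zero, for exact solutions of strongly monotone blocks, and for best responses in games. For such games with a Lipschitz operator, the mean Nash gap after $N$ rounds is $O(1/\log N)$ in every dimension. No method confined to the convex hull of earlier best responses has a better worst-case order. For strongly monotone Lipschitz operators the whole sequence converges in norm, with exact block solutions or with steps bounded away from $0$ and $\infty$. By contrast, arithmetic averaging and Ishikawa-type averaging of any fixed depth fail on some two-player games of this class.

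**Key words**: system of variational inequalities; projection methods; best response; harmonic means; convergence

A natural way to solve a system of variational inequalities is to treat each inequality with the other unknowns frozen and to average the results. Verma [1] analysed a two-step method of this kind, and Luo, Peng and Liu [2] an $n$-step method for a cyclic system. Both assume strong monotonicity, Lipschitz continuity and small parameters, which together make every step a contraction. For general couplings, the classical theory [3–5] likewise rests on contraction, diagonal dominance or symmetry. The extragradient method [6,7] handles monotone Lipschitz operators at the rate $1/N$. It needs operator values and coordinated steps, however, and cannot be run on solutions of the separate inequalities.

In a game these solutions are best responses. Averaging them works for zero-sum games [8,9]. The version with linearized responses was proposed in [10], and its asymptotic convergence for smooth monotone operators in finite dimension is treated in [11]. In [12], best responses are combined with payoff values to solve infinite games. In [13], players respond to calibrated forecasts, which requires a fixed-point computation in each round. To our knowledge, no fixed averaging of best responses was known to work in all the monotone games of Rosen [14].

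This paper gives such an averaging rule. Its basis is an inequality that holds for every bounded sequence and every uniformly continuous monotone operator at once (Theorem 1). From it we derive convergence for monotone systems (Theorem 2), and the underlying lemma gives norm convergence for strongly monotone ones (Theorem 3). We then show that the rate for best responses is optimal among averaging methods (Theorem 4) and that the usual averages fail (Theorem 5).

Let $H_1,\dots,H_n$ be real Hilbert spaces and $K_i\subset H_i$ nonempty closed convex sets. Let $\phi_i:K_i\to\mathbb R$ be convex and lower semicontinuous, and extend it by $+\infty$ outside $K_i$. Put $H=\prod H_i$, $K=\prod K_i$ and $\phi(x)=\sum\phi_i(x_i)$. Given $F=(F_1,\dots,F_n):K\to H$, we seek $x^*\in K$ such that

$$\langle F_i(x^*),v-x_i^*\rangle+\phi_i(v)-\phi_i(x_i^*)\ge0\qquad\forall v\in K_i,\quad i=1,\dots,n. \tag{1}$$

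The solution set is denoted by $S$. We write $(v,x_{-i})$ for $x$ with its $i$-th block replaced by $v$, and set

$$\Delta(x,y)=\langle F(x),x-y\rangle+\phi(x)-\phi(y),\qquad \operatorname{gap}(x)=\sup_{y\in K}\Delta(x,y).$$

The gap is nonnegative and vanishes exactly on $S$.

**Remark 1** The cyclic system of [2] corresponds to $F_i(x)=x_i-x_{i+1}+\rho_iT_i(x_{i+1})$, with $x_{n+1}=x_1$ and with $\rho_i\phi_i$ in place of $\phi_i$. The hypotheses of [2] make each $I-\rho_iT_i$ a contraction, so $F$ is strongly monotone and Lipschitz. The converse fails. Take $n=2$, $\rho_1=\rho_2=\rho$ and $T_1=T_2=\gamma I+J$ with $J$ bounded, linear and skew. Then $F$ is strongly monotone for $0<\rho\gamma<2$, however large $J$ is.

**Remark 2** We call (1) a *game* if $F_i=\nabla_{x_i}f_i$, where $f_i$ is convex and differentiable in $x_i$. Then $S$ is the set of Nash equilibria for the costs $c_i=f_i+\phi_i$. The *Nash gap* is

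$$V(x)=\sum_i\Big[c_i(x)-\inf_{v\in K_i}c_i(v,x_{-i})\Big].$$

**Definition 1** The map $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $K$ with $\mu=0$, and *$\mu$-strongly monotone* if this holds with $\mu>0$. For $L,\delta\ge0$, it is *$(L,\delta)$-Lipschitz* if

$$\|F(x)-F(x')\|\le L\|x-x'\|+\delta\qquad\forall x,x'\in K.$$

If $F$ is uniformly continuous on $K$, then for each $\delta>0$ it is $(L,\delta)$-Lipschitz for some $L$. This follows by subdividing the segment from $x$ to $x'$.

# 1 Projection Methods

Let $h_k=1+\frac12+\dots+\frac1k$. Both algorithms below start from any $y^0\in K$. For $k=1,2,\dots$ they form

$$x^k=\frac1{h_k}\Big(y^{k-1}+\frac{y^{k-2}}2+\dots+\frac{y^0}k\Big) \tag{2}$$

and then compute a response $y^k$ to $x^k$, block by block.

**Algorithm 1** Choose any $\rho_{i,k}\in(0,\infty]$ and take

$$y_i^k\in\operatorname*{argmin}_{v\in K_i}\Big\{\langle F_i(x^k),v\rangle+\phi_i(v)+\frac{\|v-x_i^k\|^2}{2\rho_{i,k}}\Big\}. \tag{3}$$

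For $\phi_i=0$ and finite $\rho_{i,k}$ this is $y_i^k=P_{K_i}[x_i^k-\rho_{i,k}F_i(x^k)]$. The value $\infty$ is allowed when $K_i$ is bounded.

**Algorithm 2** Take for $y_i^k\in K_i$ any solution of the $i$-th inequality with the other blocks frozen:

$$\langle F_i(y_i^k,x_{-i}^k),v-y_i^k\rangle+\phi_i(v)-\phi_i(y_i^k)\ge0\qquad\forall v\in K_i. \tag{4}$$

Under the hypotheses of Section 2, such a solution exists by the standard existence theorems for monotone variational inequalities.

**Remark 3** For the system of Remark 1, (4) is exactly the resolvent step used in [2]. In a game it is a best response. Rule (2) is a mean value iteration in the sense of Mann [15], with the classical harmonic Nörlund weights. Each block can apply it without knowing any constant of the problem.

# 2 Applications

For finite sequences in $H$ we write $\langle u,z\rangle=\sum_k\langle u^k,z^k\rangle$ and $\|u\|^2=\langle u,u\rangle$. Real matrices act on such sequences with their usual $\ell^2$ operator norms. We use Hilbert's two inequalities [16]: the matrix $(1/(k-j))_{k\ne j}$ with zero diagonal and the matrix $(1/(j+k+1))_{j,k\ge0}$ both have norm at most $\pi$.

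Call a symmetric matrix $Q$ *dominant* if its off-diagonal entries are nonpositive and its row sums $s_k$ are nonnegative. For such a matrix,

$$\langle u,Qz\rangle=\sum_{j<k}|Q_{jk}|\,\langle u^j-u^k,z^j-z^k\rangle+\sum_ks_k\langle u^k,z^k\rangle. \tag{5}$$

Pairing monotone maps with such matrices is a device from stability theory [17]. The sign pattern of the inverse in the next lemma is an instance of Kaluza's theorem [18].

**Lemma 1** Let $h=h_N$. Let $A$ be the lower triangular $N\times N$ matrix with $A_{kj}=1/(k-j+1)$ for $j\le k$, and let $B=A^{-1}$. Then:

(a) $\|A\|\le h$ and $\|A-A^{\mathsf T}\|\le6$;

(b) $B+B^{\mathsf T}$ is dominant, with row sums at least $2(h^{-1}-h^{-2})$;

(c) $B^{\mathsf T}B$ is dominant, with trace at most $2N$.

**Proof** (a) All row and column sums of $A$ are at most $h$. At distance $m$ from the diagonal, $A-A^{\mathsf T}$ differs from the first Hilbert matrix by $\pm\frac1{m(m+1)}$. Hence $\|A-A^{\mathsf T}\|\le\pi+2$.

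(b) The reciprocal of $\sum_{j\ge0}\zeta^j/(j+1)=-\zeta^{-1}\log(1-\zeta)$ is

$$\int_0^1(1-\zeta)^t\,dt=1-\sum_{j\ge1}g_j\zeta^j,\qquad g_j=\int_0^1\frac tj\prod_{l=1}^{j-1}\Big(1-\frac tl\Big)dt.$$

Thus $B_{kk}=1$ and $B_{kj}=-g_{k-j}$ for $j<k$. The $g_j$ are positive and decreasing. By telescoping,

$$\tau_m:=1-\sum_{j=1}^mg_j=\int_0^1\prod_{l=1}^m\Big(1-\frac tl\Big)dt.$$

So the $\tau_m$ are positive and decreasing, and $\sum g_j\le1$. Bernoulli's inequality gives $1-t/l\ge(1-1/l)^t$ for $l\ge2$. Since $\log N\le h$, we obtain

$$\tau_N\ge\int_0^1(1-t)N^{-t}dt\ge\int_0^\infty(1-t)e^{-ht}dt=h^{-1}-h^{-2}.$$

The $k$-th row sum of $B+B^{\mathsf T}$ is $\tau_{k-1}+\tau_{N-k}\ge2\tau_N$.

(c) For $j<k$,

$$(B^{\mathsf T}B)_{jk}=-g_{k-j}+\sum_{l=k+1}^Ng_{l-j}g_{l-k}\le-g_{k-j}\tau_{N-k}\le0.$$

The $k$-th row sum is $\tau_{k-1}-\sum_{l=k+1}^Ng_{l-k}\tau_{l-1}\ge\tau_{k-1}\tau_{N-k}\ge0$. Each diagonal entry is at most $1+\sum g_j^2\le2$. ∎

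**Lemma 2** Let $0\in K$, and let $F$ be monotone and $(L,\delta)$-Lipschitz with $F(0)=0$. For $y=(y^1,\dots,y^N)\in K^N$ put $z=Ay/h$, with $A$ and $h$ as in Lemma 1. Then $z\in K^N$, $\|z\|\le\|y\|$, and

$$\sum_{k=1}^N\langle F(z^k),z^k-y^k\rangle\le4\Big(\frac Lh\|y\|+\delta\sqrt{2N}\Big)\|y\|. \tag{6}$$

**Proof** Each $z^k$ is a convex combination of $0,y^1,\dots,y^k$, and $\|z\|\le\|y\|$ by Lemma 1(a). Put $u^k=F(z^k)$ and $E=L\|y\|/h+\delta\sqrt{2N}$. Note that $y=hBz$.

With $Q=B^{\mathsf T}B$, identity (5) expresses $\|Bu\|^2$ as a nonnegative combination of the numbers $\|u^j-u^k\|^2$ and $\|u^k\|^2$. The total weight is at most $\operatorname{tr}Q\le2N$. The same weights express $\|Bz\|^2$, so Minkowski's inequality gives

$$\|Bu\|\le L\|Bz\|+\delta\sqrt{2N}=E.$$

Since $u=ABu$, Lemma 1(a) yields

$$\langle u,y\rangle-h\langle Bu,z\rangle=\langle Bu,(A^{\mathsf T}-A)y\rangle\ge-6E\|y\|. \tag{7}$$

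Now take $Q=B+B^{\mathsf T}$ in (5). Every inner product on the right of (5) is nonnegative, by monotonicity and $F(0)=0$. Hence

$$\langle u,y\rangle+h\langle Bu,z\rangle=h\langle u,(B+B^{\mathsf T})z\rangle\ge2(1-h^{-1})\langle u,z\rangle. \tag{8}$$

Adding (7) and (8) gives $\langle u,z-y\rangle\le3E\|y\|+\langle u,z\rangle/h$. Finally,

$$\langle u,z\rangle/h\le(L\|y\|+\delta\sqrt N)\|y\|/h\le E\|y\|.\qquad∎$$

**Theorem 1** Let $K$ have finite diameter $D$, let $\phi$ be bounded on $K$, and let $F$ be monotone and $(L,\delta)$-Lipschitz. Let $y^0,y^1,\dots$ be an *arbitrary* sequence in $K$, and define $x^k$ by (2). Then for every $N\ge1$,

$$\frac1N\sum_{k=1}^N\Delta(x^k,y^k)\le\frac{8LD^2+\Omega}{h_N}+8\delta D, \tag{9}$$

where $\Omega$ is the oscillation (supremum minus infimum) of $\phi+\langle F(y^0),\cdot\rangle$ on $K$.

**Proof** Translate so that $y^0=0$. Subtract $F(0)$ from $F$, and add $\langle F(0),\cdot\rangle$ and a suitable constant to $\phi$. This leaves $\Delta$ unchanged and gives $F(0)=0$ and $0\le\phi\le\Omega$ on $K$. Put $h=h_N$, and note that $\sum_{k=1}^N(h-h_k)=N-h$.

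By convexity,

$$h\phi(x^k)\le\sum_{j=0}^{k-1}\frac{\phi(y^j)}{k-j}+(h-h_k)\Omega.$$

Summing over $k$ gives

$$\sum_{k=1}^N[\phi(x^k)-\phi(y^k)]\le\phi(y^0)+\frac{(N-h)\Omega}h\le\frac{N\Omega}h. \tag{10}$$

Let $z$ be as in Lemma 2. Then

$$h(x^k-z^k)=(h-h_k)x^k+\sum_{j=1}^{k-1}\frac{y^j}{(k-j)(k-j+1)}-y^k.$$

The sum on the right is a point of $K$, because $0\in K$ and its coefficients add up to at most $1$. Therefore $h\|x^k-z^k\|\le(h-h_k+1)D$, and

$$\sum_{k=1}^N\|x^k-z^k\|\le\frac{2ND}h.$$

Also,

$$\begin{aligned}\langle F(x^k),x^k-y^k\rangle-\langle F(z^k),z^k-y^k\rangle&=\langle F(x^k),x^k-z^k\rangle+\langle F(x^k)-F(z^k),z^k-y^k\rangle\\&\le2LD\|x^k-z^k\|+2\delta D.\end{aligned}$$

Combining these bounds with (6) and $\|y\|\le D\sqrt N$, we get

$$\frac1N\sum_{k=1}^N\langle F(x^k),x^k-y^k\rangle\le\frac{8LD^2}h+(2+4\sqrt2)\delta D.$$

Together with (10), this proves (9). ∎

In the language of [13], Theorem 1 says that the linear forecast (2) is calibrated, on one side, against all uniformly continuous monotone maps.

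Let $\varepsilon_N$ be the infimum of the right side of (9) over all admissible pairs $(L,\delta)$. If $F$ is uniformly continuous, then $\varepsilon_N\to0$. If $F$ is $L$-Lipschitz, then $\varepsilon_N\le(8LD^2+\Omega)/\log(N+1)$.

**Theorem 2** Let $K$ be bounded, let $\phi$ be bounded on $K$, and let $F$ be monotone and uniformly continuous.

(i) Algorithm 1 with arbitrary $\rho_{i,k}\ge\rho$, where $\rho\in(0,\infty]$, satisfies

$$\frac1N\sum_{k=1}^N\operatorname{gap}(x^k)\le\varepsilon_N+D\sqrt{2\varepsilon_N/\rho}.$$

(ii) If every map $F_i(\cdot,x_{-i})$ is $\gamma$-strongly monotone, then Algorithm 2 satisfies

$$\frac1N\sum_{k=1}^N\|x^k-y^k\|^2\le\frac{\varepsilon_N}\gamma.$$

(iii) If (1) is a game, then Algorithm 2, with any choice of best responses, satisfies

$$\frac1N\sum_{k=1}^NV(x^k)\le\varepsilon_N.$$

In all three cases $\frac1N\sum_{k\le N}\operatorname{gap}(x^k)\to0$, and every weak cluster point of $\bar x^N=\frac1N\sum_{k\le N}x^k$ solves (1). If $K$ is compact, then also $\frac1N\sum_{k\le N}\operatorname{dist}(x^k,S)\to0$.

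**Proof** Write $x=x^k$ and $y=y^k$. Let $w\in K$ and $t\in(0,1]$, and let $(L,\delta)$ be admissible.

(i) Compare $y_i$ in (3) with $x_i+t(w_i-x_i)$ and sum over $i$. By convexity of $\phi$,

$$\Delta(x,y)\ge t\Delta(x,w)-\frac{t^2D^2}{2\rho}.$$

Take the supremum over $w$ and apply Theorem 1. The mean gap is then at most $\varepsilon_N/t+tD^2/(2\rho)$. Minimizing over $t\in(0,1]$ gives the stated bound.

(ii) Put $e_i=F_i(x)-F_i(y_i,x_{-i})$. By (4),

$$\Delta(x,y)-\Delta(x,w)\ge\langle e,w-y\rangle.$$

The choice $w=x$ gives $\Delta(x,y)\ge\gamma\|x-y\|^2$, and Theorem 1 gives the bound. The supremum over $w$ gives

$$\operatorname{gap}(x)\le\Delta(x,y)+D\big(L\|x-y\|+\sqrt n\,\delta\big).$$

Average over $k$, let $N\to\infty$, and then let $\delta\to0$. The mean gap tends to zero.

(iii) Each $y_i$ is a best response and $f_i$ is convex in $x_i$. Hence $V(x)\le\Delta(x,y)$, and Theorem 1 gives the bound. Next, test player $i$ with the deviation $x_i+t(w_i-x_i)$ and integrate $F_i$ along the segment. Summing over $i$ gives

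$$V(x)\ge t\big[\Delta(x,w)-LtD^2-\sqrt n\,\delta D\big].$$

The mean gap is therefore at most $\varepsilon_N/t+LtD^2+\sqrt n\,\delta D$. Let $N\to\infty$, then $t\to0$, then $\delta\to0$.

In each case, monotonicity and convexity give

$$\langle F(w),\bar x^N-w\rangle+\phi(\bar x^N)-\phi(w)\le\frac1N\sum_{k\le N}\operatorname{gap}(x^k)\to0.$$

A weak cluster point $\bar x$ thus satisfies $\langle F(w),\bar x-w\rangle+\phi(\bar x)-\phi(w)\le0$ for all $w\in K$. Take $w=\bar x+t(v-\bar x)$ with $v\in K$, use convexity, divide by $t$ and let $t\to0$. This gives (1).

Finally, the gap is lower semicontinuous. If $K$ is compact, it therefore has a positive lower bound on each set $\{x\in K:\operatorname{dist}(x,S)\ge\eta\}$ with $\eta>0$. The indices $k$ for which $x^k$ lies in this set have density zero, which proves the last claim. ∎

Theorem 2 asserts convergence in the mean only. Under strong monotonicity the whole sequence converges, and boundedness is not needed.

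**Theorem 3** Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz on $K$, which may be unbounded, and let $x^*$ be the unique solution of (1). Let $x^k$ be generated by Algorithm 2, or by Algorithm 1 with arbitrary $\rho_{i,k}\in[\rho,\rho']\subset(0,\infty)$. Then $x^k\to x^*$ in norm. More precisely, there is a constant $c$ such that

$$\|x^k-x^*\|=O\big(k^{-1/2}(\log k)^c\big).$$

**Proof** Translate so that $x^*=0$, and move the constant $F(0)$ into $\phi$ as in Theorem 1. This does not affect the algorithms, and we may now assume $F(0)=0$ and $\phi\ge\phi(0)=0$. Below, $C$ denotes constants that depend only on $\mu,L,\rho,\rho'$.

*Step 1: an error bound.* Put $r^k=x^k-y^k$. Define $e_i^k=r_i^k/\rho_{i,k}$ for Algorithm 1, and $e_i^k=F_i(x^k)-F_i(y_i^k,x_{-i}^k)$ for Algorithm 2. In both cases

$$p^k:=e^k-F(x^k)\in\partial\phi(y^k),\qquad\langle e^k,r^k\rangle\ge a\|r^k\|^2,\qquad\|e^k\|\le b\|r^k\|,$$

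with $(a,b)=(1/\rho',1/\rho)$ and $(a,b)=(\mu,L)$ respectively. Since $\langle p^k,y^k\rangle\ge0$ and $\langle e^k,y^k\rangle\le\langle e^k,x^k\rangle$, we have

$$\mu\|x^k\|^2\le\langle F(x^k),y^k+r^k\rangle\le\langle e^k,x^k\rangle+L\|x^k\|\|r^k\|\le(b+L)\|x^k\|\|r^k\|.$$

Hence

$$\|x^k\|+\|y^k\|\le C\|r^k\|. \tag{11}$$

*Step 2: one dyadic window.* Put

$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad Y_j^2=\sum_{k\in I_j}\|y^k\|^2,\qquad W_j=\|y^0\|+\sum_{l=0}^{j-1}2^{l/2}Y_l.$$

Fix $j\ge1$, and let $M=2^j$ and $h=h_M$. Norms and inner products of sequences are now taken over $I_j$. For $k\in I_j$ define

$$z^k=\frac1h\sum_{s=M}^k\frac{y^s}{k-s+1},\qquad d^k=z^k-x^k.$$

Convexity and $\phi\ge\phi(0)=0$ give $\sum_{I_j}\phi(z^k)\le\sum_{I_j}\phi(y^k)$, so $\langle p,z-y\rangle\le0$. Lemma 2, with $N=M$ and $\delta=0$, then gives

$$\frac{4L}h\|y\|^2\ge\langle F(z)+p,z-y\rangle=\langle e+F(z)-F(x),r+d\rangle\ge a\|r\|^2-(b+L)\|r\|\|d\|. \tag{12}$$

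The last step uses $\langle F(z)-F(x),d\rangle\ge0$.

*Step 3: the influence of the past.* By (2),

$$h_kd^k=(h_k-h)z^k+y^k-\sum_{s=M}^{k-1}\frac{y^s}{(k-s)(k-s+1)}-\sum_{s=0}^{M-1}\frac{y^s}{k-s}.$$

On $I_j$ we have $0\le h_k-h\le1$. As sequences, the first three terms therefore have norm at most $\|y\|$ each. We split the last sum into three parts.

- The indices $s\in I_{j-1}$ contribute at most $\pi Y_{j-1}$, by Hilbert's second inequality.
- For $s\in I_l$ with $l\le j-2$ we have $k-s\ge M/2$. By the Cauchy–Schwarz inequality, this block contributes at most $2\cdot2^{(l-j)/2}Y_l$.
- The index $s=0$ contributes at most $2^{-j/2}\|y^0\|$.

Altogether,

$$h\|d\|\le3\|y\|+5\cdot2^{-j/2}W_j. \tag{13}$$

*Step 4: conclusion.* From (11)–(13) we get $\|r\|\le Ch^{-1}(\|r\|+2^{-j/2}W_j)$. Since $h\ge j\log2$, for all large $j$ this implies

$$\|r\|\le\frac Cj\,2^{-j/2}W_j. \tag{14}$$

By (11), $W_{j+1}=W_j+2^{j/2}Y_j\le(1+C/j)W_j$ for these $j$. Thus $W_j=O(j^c)$ for some $c$. Inserting this into (14) and using (11) once more proves the theorem. ∎

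We next show that the logarithm in Theorem 2(iii) cannot be avoided by any other averaging, even an adaptive one that knows $F$. The example is the game of naming the larger number, which was used for lower bounds in [19]. It fits into Hilbert space with a logarithmic loss, as in the theory of the triangular projection [20].

**Theorem 4** For every $N\ge1$ there exist a finite-dimensional two-player zero-sum bilinear game and a point $y^0\in K$ with the following properties. The sets $K_1,K_2$ are polytopes in the unit ball, $\phi=0$, and $F$ is monotone and $1$-Lipschitz. Suppose that for $k=1,\dots,N$,

$$x_i^k\in\operatorname{conv}\{y_i^0,\dots,y_i^{k-1}\}\qquad(i=1,2),$$

and that $y^k$ consists of any best responses to $x^k$. Then

$$V(x^k)=\operatorname{gap}(x^k)\ge\frac1{\log(2N+1)}\qquad(k=1,\dots,N).$$

The same holds for the responses (3) if all $\rho_{i,k}$ exceed a threshold depending on $N$.

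**Proof** Put $q=N/(N+1)$. On $(0,\pi)$ the function

$$w(t)=\sum_{m\ge1}q^m\sin mt=\frac{q\sin t}{1-2q\cos t+q^2}$$

is positive and has integral $Z=\log\frac{1+q}{1-q}=\log(2N+1)$. For the probability measure $d\nu=w\,dt/Z$ and $m\ge1$,

$$a_m:=\int\sin mt\,d\nu=\frac{\pi q^m}{2Z}.$$

Let $H_1=H_2$ be the complex span in $L^2(\nu)$ of the unit vectors $v_j(t)=e^{\mathrm ijt}$, $0\le j\le N$, regarded as a real Hilbert space. Multiplication by $-\mathrm i$ is a skew isometry $J$, and

$$\langle Jv_l,v_j\rangle=-a_{j-l}\qquad(l<j).$$

Put $C_m=\operatorname{conv}\{v_0,\dots,v_m\}$, $K_1=K_2=C_N$, $f_1=-f_2=\langle Jx_2,x_1\rangle$ and $y^0=(v_0,v_0)$. Then $F(x)=(Jx_2,Jx_1)$ is a skew isometry, and $V=\operatorname{gap}$. Best responses are the case $\rho_{i,k}=\infty$ of (3). Put $\sigma=(1-q)a_N$ and assume $\rho_{i,k}>4/\sigma$.

We show by induction that $y^k\in C_k\times C_k$. The induction hypothesis gives $x^k\in C_{k-1}\times C_{k-1}$. Since $a_m-a_{m+1}\ge\sigma$ for $1\le m\le N$, we have

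$$\langle F_i(x^k),v_k-v_j\rangle\le-\sigma\qquad(k<j\le N).$$

Suppose that a convex representation of $y_i^k$ gives positive weight to such a $v_j$. Then $v_k-v_j$ is a feasible direction at $y_i^k$, and optimality in (3) gives

$$0\le\Big\langle F_i(x^k)+\frac{y_i^k-x_i^k}{\rho_{i,k}},\,v_k-v_j\Big\rangle\le-\sigma+\frac4{\rho_{i,k}}<0.$$

This contradiction completes the induction. Since $\langle F(x^k),x^k\rangle=0$ and $q^N\ge1/e$,

$$\operatorname{gap}(x^k)\ge\Delta\big(x^k,(v_k,v_k)\big)\ge2a_N\ge\frac{\pi}{eZ}>\frac1Z.\qquad∎$$

For these games Theorem 2(iii) gives the upper bound $68/h_N$. Thus $1/\log N$ is the exact dimension-free order for averaged best responses in monotone Lipschitz games. We claim no optimality for a fixed finite step. When operator values are available and the step can be tuned, the methods of [6,7] are much faster.

Finally, the usual averages cannot replace (2), even in dimension four. Let $R$ be the best-response map. By an *$m$-step scheme* we mean the averaging pattern of [1,2]:

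$$w^0=x^k,\qquad w^l=(1-\alpha_{l,k})x^k+\alpha_{l,k}R(w^{l-1})\quad(1\le l\le m),\qquad x^{k+1}=w^m, \tag{15}$$

with arbitrary $\alpha_{l,k}\in[0,1]$. Arithmetic averaging is the case $m=1$, $\alpha_{1,k}=1/(k+1)$. It is fictitious play against the mean past action.

**Theorem 5** (i) For every $m$ there is a two-player game on $\mathbb R^2\times\mathbb R^2$, with $F$ strongly monotone and Lipschitz, and a starting point from which no scheme (15) ever reduces the distance to the equilibrium.

(ii) There is a two-player game on two compact discs, with $F$ strongly monotone and Lipschitz, and a starting point from which arithmetic averaging stays bounded away from the equilibrium.

**Proof** Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega\in\mathbb C$ satisfy

$$0<\operatorname{Re}\omega<\tfrac32,\qquad4\operatorname{Im}\omega>\tfrac94(|\omega|^2-1). \tag{16}$$

We construct a game with $R(x_1,x_2)=(\omega x_2,\omega x_1)$. Put $\kappa=-\frac32+\mathrm i$ and

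$$\Theta(x)=\tfrac12\max\{|x_1+\kappa x_2|^2,\ |x_2+\kappa x_1|^2\}.$$

This function is convex and symmetric in $x_1,x_2$, and $\Theta(\zeta x)=|\zeta|^2\Theta(x)$ for $\zeta\in\mathbb C$. Its Moreau envelopes $\Theta_\lambda$ share these properties and have Lipschitz gradients. By (16),

$$|\omega+\kappa|^2-|1+\kappa\omega|^2=4\operatorname{Im}\omega-\tfrac94(|\omega|^2-1)>0.$$

So $\Theta$ is differentiable at $(\omega,1)$, and $\nabla_1\Theta(\omega,1)=\omega+\kappa$ has negative real part. At a point of differentiability, $\nabla\Theta_\lambda\to\nabla\Theta$ as $\lambda\to0$. We may therefore fix $\lambda>0$ such that

$$\mu:=-\frac{\operatorname{Re}\nabla_1\Theta_\lambda(\omega,1)}{\operatorname{Re}\omega}>0.$$

Put $\Psi=\Theta_\lambda+\frac\mu2\|\cdot\|^2$. Then $\nabla_1\Psi(\omega,1)=\mathrm i\beta$ for some real $\beta$. Define the costs

$$f_1=\Psi-\beta\langle\mathrm ix_2,x_1\rangle,\qquad f_2=\Psi-\beta\langle\mathrm ix_1,x_2\rangle.$$

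The operator $F(x)=\nabla\Psi(x)-\mathrm i\beta(x_2,x_1)$ is Lipschitz. It is $\mu$-strongly monotone because its second term is skew. Moreover,

$$F(\zeta x)=\zeta F(x),\qquad F_1(\omega,1)=0,\qquad F_2(x_1,x_2)=F_1(x_2,x_1).$$

Hence the equilibrium is $0$, and each player's unique best response to $\zeta$ is $\omega\zeta$. Starting from $(1,1)$, each iteration of (15) multiplies the current point by a convex combination of $1,\omega,\dots,\omega^m$.

(i) Take $\omega=1+\eta(1+2\mathrm i)$ with $\eta>0$ small. Then (16) holds, and $\operatorname{Re}\omega^l=1+l\eta+O(\eta^2)\ge1$ for $1\le l\le m$. Every multiplier therefore has modulus at least $1$.

(ii) Take $\omega=1+\mathrm i$, which satisfies (16). Then $x^{k+1}=\big(1+\frac{\mathrm i}{k+1}\big)x^k$, so $\|x^k\|$ increases to a finite limit. Restrict both players to a disc about $0$ that contains all their iterates and responses. This changes neither the sequence nor the equilibrium. ∎

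By Theorem 3, Algorithm 2 converges to the equilibrium in all the games of Theorem 5.
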